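\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\be}{\mathbf e}

\title{Uniformity Testing under Increasing Precision and Unknown Calibration: The Detection Region and the Optimal Error Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One precisely recorded observation can reveal a departure from uniformity if the scale in which its digits are biased is known. This paper determines what remains possible when $n$ observations are seen through analytic calibration curves with unknown parameters, such as units, origins or exponents. The observations may have different digit laws and different curves, and may share some parameters. A single index $\Delta$ decides the problem. If $\Delta>0$, the smallest size compatible with power tending to one, given $m$ digits in base $b$, is $b^{-\Delta m+o(m)}$. If $\Delta<0$, the mixture of the alternatives is absolutely continuous, and no consistent test exists even with exact data. The result holds for every Gibbs digit law, with no genericity assumption. Counting parameters gives the wrong answer in general, because unknown origins resonate with the digit grid. The proof rests on a projection theorem for subspaces that move with the data, derived from a fractal uncertainty principle.
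\end{abstract}

\noindent\textbf{Keywords:} Uniformity testing; increasing precision; lacunary series; nuisance parameters; projections of fractal measures.

\section{Introduction}

Consider the hypothesis $H_0$ that $U_1,\dots,U_n$ are independent and uniform on $[0,1]$, when $n$ is fixed and each value is recorded to $m$ digits in base $b$. \citet{ferrari} showed that a useful asymptotic theory exists as $m\to\infty$, even for $n=1$. His test accumulates harmonics at the lacunary frequencies $jb^{t-1}$ and is sensitive to exponential tilts in those directions. He suggested that precision can take the place of replication when structure persists across scales, and proposed pooling over both $n$ and $m$ as a further problem.

This presupposes that the digits are read in the scale in which the anomaly was produced. An amount may have been converted at an unknown exchange rate, and a sensor may have an unknown gain, zero or response curve. The lacunary tilt then has density proportional to
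\begin{equation}\label{eq:tilt}
\exp\Big\{\sum_{t=1}^m f\big(b^{t-1}h(u,\theta)\big)\Big\},\qquad 0\le u\le1,
\end{equation}
where $f$ is periodic and $h(\cdot,\theta)$ is a calibration curve with unknown $\theta\in\R^k$. Such a nuisance parameter is unusually costly: to use $m$ digits of the data one needs $m$ digits of $\theta$. The evidence and the cost of searching for it grow at the same rate, and it is no longer clear that precision helps at all.

The main contribution of this paper is the exact rate of exchange between precision and replication in this problem. If the biased digits have entropy $\alpha\log b$ per place, a union bound shows that $n(1-\alpha)>k$ suffices for detection. This condition is not necessary. In one example below it fails for every $n$, yet $38$ observations give exponentially small size with power tending to one, while $37$ admit no consistent test. Theorem~\ref{thm:main} replaces the count by an index $\Delta$, a maximum over subsamples of an entropy deficit minus a number of shape parameters. The sign of $\Delta$ determines the detection region up to its boundary, and its value is the optimal error exponent. The difficult half is impossibility. One has to show that a finite-dimensional average of specified singular laws has a density.

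Parameters present only under the alternative were studied by \citet{davies}, and the link between testability and mixtures is treated in general by \citet{lrr}. A competition between signal and search entropy also occurs in the detection of paths in trees \citep{achz}, where the noise is independent across vertices. In fractal geometry, \citet{ss} showed that a fractal percolation set of dimension $\alpha$ in the line contains affine copies of all $n$-point sets when $n(1-\alpha)<2$. There the randomness of the set removes arithmetic coincidences. A digit law offers no such randomness.

A second line of work concerns projections of specified self-similar measures. Dimensions of linear and smooth images were computed by \citet{hs} and \citet{hochman}. \citet{shmerkin} showed how to pass from full dimension to absolute continuity with a small amount of Fourier decay. \citet{wu} proved, using Hochman's inverse theorem, that dimension increases strictly when an exceptional direction is perturbed; the strategy of Lemma~\ref{lem:turn} is taken from his work. For nonlinear images, \citet{by} obtained positive measure of product sets above an explicit dimension threshold. \citet{arw} and \citet{js} prove absolute continuity of prescribed projections by estimating frequency bands in $L^1$, when rotations or nonlinearity in the generating system mix the directions.

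Digit laws have neither rotations nor nonlinearity. The mixing used here comes from the observation itself: its leading digits determine the direction along which its later digits are projected. A fractal uncertainty principle, of the type proved by \citet{dj}, turns this variation into cancellation. The same estimate gives the dimension of the mixture and its absolute continuity.

\section{Testing under Unknown Calibration}

\subsection{Digit Laws and Calibration Curves}

A \emph{digit law} is the law $\mu$ of $\sum_{t\ge1}D_tb^{-t}$, where $(D_t)$ is stationary, takes values in a set $\mathcal A\subset\{0,\dots,b-1\}$ with at least two elements, and satisfies
\begin{equation}\label{eq:gibbs}
\mathbb P(D_1=d_1\mid D_2=d_2,D_3=d_3,\dots)=\exp\phi(d_1,d_2,\dots)
\end{equation}
for a H\"older function $\phi$ on $\mathcal A^{\mathbb N}$. These are the Gibbs measures of \citet{bowen}. They include independent biased digits, missing digits and positive Markov chains. The dimension $\alpha$ of $\mu$ is the entropy rate divided by $\log b$.

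Fix digit laws $\mu_1,\dots,\mu_n$ with dimensions $\alpha_i$, and put $\nu=\mu_1\otimes\dots\otimes\mu_n$. These measures are extended periodically when points outside the unit cube are involved. Let $\Theta\subset\R^k$ be open and connected. Let each $h_i(u,\theta)$ be real analytic near $[0,1]\times\Theta$, with $\partial_uh_i>0$. Under the alternative $P_\theta$, the vector
\[
X=h(U,\theta):=\big(h_1(U_1,\theta),\dots,h_n(U_n,\theta)\big)
\]
has the law $\nu$ conditioned on $h([0,1]^n,\theta)$, which is assumed to have positive mass.

This covers \eqref{eq:tilt}. For a H\"older periodic $f$ there is a digit law whose mass on the $m$-digit cell of $x$ is proportional, within constant factors, to $\exp\sum_{t\le m}f(b^{t-1}x)$ \citep{bowen}. The sum changes by $O(1)$ when $x$ moves by $O(b^{-m})$. Hence \eqref{eq:tilt} and $P_\theta$ give comparable probabilities to every recorded value, locally uniformly in $\theta$, and the testing conclusions below hold for both.

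\subsection{The Detection Index and the Optimal Error Exponent}

For a subspace $V\subset\R^n$, let $\pi_V$ be the orthogonal projection onto $V^\perp$. The image of an ergodic measure under the coding map of a system of contracting similarities is exact dimensional, whatever the overlaps \citep[Theorem~2.8]{fh}. Thus, with $\nu$ on $[0,1]^n$, the local dimension of $\pi_V\nu$ exists and is almost everywhere equal to a constant $H(V)$. Define the \emph{deficit}
\[
\kappa(V):=n-\dim V-H(V)\ge0 .
\]
It is the evidence per digit, in units of $\log b$, that survives an unknown translation in $V$.

For a nonempty $I\subset\{1,\dots,n\}$, define
\begin{align*}
N_I&:=\{v\in\R^k:\ u\mapsto\nabla_\theta h_i(u,\theta)\cdot v\text{ is constant for each }i\in I\},\\
E_I&:=\{x\in\R^n:\ \text{for some }v\in N_I,\ x_i=\nabla_\theta h_i\cdot v\text{ for each }i\in I\},
\end{align*}
and $k_I:=k-\dim N_I$. Directions in $N_I$ only shift the curves of the subsample $I$. The space $E_I$ consists of these shifts, with the coordinates outside $I$ left free. The remaining $k_I$ parameters change the shape of the curves.

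It is assumed throughout that \emph{offsets enter linearly}: all $k_I$ and $E_I$ are independent of $\theta$ on an open set $\Theta_0\subset\Theta$ of full measure. This holds whenever the curves are linear in $\theta$, and also whenever all observations have the same curve (Corollary~\ref{cor:iid}). The \emph{detection index} is
\begin{equation}\label{eq:Delta}
\Delta:=\max_{I\ne\emptyset}\ \{\kappa(E_I)-k_I\}.
\end{equation}

A test $\varphi_m$ is a $[0,1]$-valued function of the first $m$ digits of the observations. Its size is $\E_0\varphi_m$ and its power is $\E_\theta\varphi_m$.

\begin{theorem}[Detection region and error exponent]\label{thm:main}
Let $\mathcal K\subset\Theta_0$ be compact, let $\Pi$ be an absolutely continuous probability measure on $\Theta$, and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\Delta>0$, there are tests of size $O(b^{-(\Delta-\varepsilon)m})$ whose power tends to one uniformly on $\mathcal K$.
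\item[(ii)] If $\Delta\ge0$, all tests of size $O(b^{-(\Delta+\varepsilon)m})$ satisfy $\int\E_\theta\varphi_m\,d\Pi\to0$.
\item[(iii)] If $\Delta<0$, then $\int P_\theta\,d\Pi$ is absolutely continuous on $[0,1]^n$. Consequently, all tests with size tending to zero satisfy $\int\E_\theta\varphi_m\,d\Pi\to0$, even if they use the exact observations.
\item[(iv)] Suppose that $\Delta=0$ is attained at a set $I$ such that $x_i=0$ for all $x\in E_I$ and $i\in I$. If, for some $i\in I$, the digits of $\mu_i$ are not independent and uniform on their alphabet, there are tests with size tending to zero and power tending to one uniformly on $\mathcal K$.
\end{enumerate}
\end{theorem}

With known calibration, each further digit contributes evidence $\sum_i(1-\alpha_i)$. With unknown calibration it contributes exactly $\max(\Delta,0)$. In case (iii), every $P_\theta$ is singular as soon as some $\alpha_i<1$, and so would be detected with certainty if $\theta$ were known. Yet no amount of precision yields a consistent test.

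\subsection{Identically Distributed Observations}

Suppose that $\mu_i=\mu$ and $h_i=h$ for all $i$. Let $\kappa_n$ be the deficit of the diagonal of $\R^n$, that is, $n-1$ minus the dimension of the law of $(X_i-X_n)_{i<n}$ under $\mu^{\otimes n}$.

\begin{corollary}[Classification of analytic families]\label{cor:iid}
Assume that the $k$ functions $\partial_{\theta_j}h(\cdot,\theta)$ are linearly independent for some $\theta$. Then offsets enter linearly, and exactly one of the following holds.
\begin{enumerate}
\item[(a)] For almost every $\theta$ their span does not contain the constants, and $\Delta=n(1-\alpha)-k$.
\item[(b)] For almost every $\theta$ their span contains the constants, and $\Delta=\kappa_n-(k-1)$.
\end{enumerate}
In case (a), if $\mu$ has full support and $\alpha<1$, consistent tests exist if and only if $n\ge k/(1-\alpha)$.
\end{corollary}

Here consistency means vanishing size and power tending to one uniformly on a given closed ball in $\Theta_0$. Unknown units and power laws fall under (a). Affine, general polynomial and M\"obius calibrations fall under (b). The last assertion covers all lacunary tilts with a nonuniform digit law.

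\subsection{Projections along a Moving Subspace}

Let $g_i(\cdot,\theta)$ be the inverse of $h_i(\cdot,\theta)$, so that $U=G(X,\theta):=(g_i(X_i,\theta))_i$. Near a point $(y,\theta)$,
\begin{equation}\label{eq:lin}
G(y+x,\theta+v)=G(y,\theta)+\Lambda\,(x-Av)+O(|x|^2+|v|^2).
\end{equation}
Here $\Lambda$ is diagonal and invertible, and $A=A(y,\theta)$ has rows $a_i(y_i)=\nabla_\theta h_i(g_i(y_i,\theta),\theta)$. Averaging over $\theta$ therefore smooths $\nu$ along the range of $A$. This subspace depends on $y$, whose law is singular, so theorems about Lebesgue-almost every direction do not apply.

Say that a smooth one-parameter family of subspaces $V(y)$ \emph{turns simply} if there are subspaces $V^-(y)\subset V(y)\subset V^+(y)$, each of codimension one in the next, with the following property. Every smooth section $v(y)\in V(y)$ has $v'(y)\in V^+(y)$, and $v'(y)\in V(y)$ exactly when $v(y)\in V^-(y)$.

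\begin{lemma}[Simply turning subspaces]\label{lem:turn}
If $V(y)$ turns simply on an open interval, then for each $i$ and $\mu_i$-almost every $y$,
\[
H(V(y))=\min\{H(V^-(y)),\ H(V^+(y))+1\}.
\]
\end{lemma}

\begin{theorem}[Projection formula]\label{thm:proj}
Let $A(y)$ be an $n\times k$ matrix whose $i$th row $a_i(y_i)$ is analytic in $y_i$ on an open interval. Define $N_I,E_I,k_I$ and $\Delta$ as above, with $a_i$ in place of $\nabla_\theta h_i$. Then, for $\nu$-almost every $y$,
\[
\kappa\big(A(y)\R^k\big)=\max(\Delta,0).
\]
\end{theorem}

Thus every deficit of the moving subspace is explained by one of finitely many fixed subspaces $E_I$.

\section{Numerical Examples}

The entries of Table~\ref{tab} are evaluations of \eqref{eq:Delta}; no simulation is involved.

\subsection{Amounts in an Unknown Currency}

Let $U$ be the logarithmic mantissa of a reported amount, and let the original amount be $\theta10^U$. Suppose that its decimal digits are independent and uniform on nine of the ten values, so that $\alpha=\log_{10}9$. If $\theta$ is known, one observation suffices. If not, Corollary~\ref{cor:iid}(a) shows that exactly $22$ are needed. An unknown exponent raises the number to $44$.

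\subsection{Unknown Origins and Resonance}

Let $b\ge3$ and let the digits be independent and uniform on $\{0,d\}$, so that $\alpha=\log_b2$. The vector $(X_i-X_n)_{i<n}/d$ has independent digits in $\{-1,0,1\}^{n-1}$. These are distinct modulo $b$, so its dimension is the entropy of one digit divided by $\log b$. Of the $2^n$ binary vectors, only the two constant ones have the same differences. Hence
\[
\kappa_n=n(1-\alpha)-1+\alpha2^{1-n}.
\]
The last term is missed by the parameter count. For $b=7$ it makes three observations sufficient under affine calibration, although $3(1-\alpha)<2$.

The effect accumulates when there are many origins. Let $\mu$ be the middle-third Cantor measure, and take $J$ pairs of observations with a common unknown unit and a separate unknown origin for each pair. Then $k=J+1$ always exceeds $n(1-\alpha)\approx0.738J$. However, $k_I=1$ for every $I$, each complete pair in $I$ contributes $\kappa_2$, and an unpaired observation contributes nothing. So $\Delta=J(1-\frac32\log_32)-1$, which is positive exactly when $J\ge19$.

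\begin{table}[ht]
\centering
\caption{Smallest sample size $n^*$ admitting a consistent test. ``Count'' is the smallest $n$ with $n(1-\alpha)>k$.}\label{tab}
\small
\begin{tabular}{llrrrr}
Digits & Calibration & Count & $n^*$ & $\Delta$ at $n^*-1$ & $\Delta$ at $n^*$\\ \hline
Nine of ten & $\theta10^u$ & 22 & 22 & $-0.039$ & $0.007$\\
Nine of ten & $\theta_110^{\theta_2u}$ & 44 & 44 & $-0.032$ & $0.013$\\
$\{0,2\}$, $b=3$ & $\theta u$ & 3 & 3 & $-0.262$ & $0.107$\\
$\{0,2\}$, $b=3$ & $\theta_1u+\theta_2$ & 6 & 6 & $-0.115$ & $0.234$\\
$\{0,1\}$, $b=7$ & $\theta_1u+\theta_2$ & 4 & 3 & $-0.534$ & $0.020$\\
$\{0,2\}$, $b=3$ & one unit, one origin per pair & none & 38 & $-0.035$ & $0.019$
\end{tabular}
\end{table}

The fourth row has a geometric consequence. By Theorem~\ref{thm:main}(iii), the five-point configurations with an affine copy in the middle-third Cantor set form a set of positive Lebesgue measure. For six points the corresponding set is null, since $6\log_32+2<6$.

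\section{Conclusion}

Under unknown calibration, precision substitutes for replication only after a minimal sample has been collected. The index $\Delta$ determines that sample and the value of every further digit. Each shape parameter costs one unit of evidence per digit, whereas the cost of an origin depends on the arithmetic of the digit law.

Some questions remain open. The boundary $\Delta=0$ is settled only in case (iv). Both outcomes occur there, since one observation with an unknown origin has $\Delta=0$ and an absolutely continuous mixture. The tests in (i) scan a grid of exponential size, and no claim is made about computation or performance at small $m$. Nonlinear offsets and general ergodic digit sequences are not covered.

\section*{Proofs}

\subsection*{Preliminaries}

The letters $C,c$ denote positive constants that do not depend on the scale, and $e(x)=e^{2\pi ix}$. A \emph{word} $w$ of length $\ell$ lists the first $\ell$ digits of all coordinates. Write $x_w$ for the corresponding truncated point and $\nu[w]$ for its probability; only words with $\nu[w]>0$ are used. Let $\nu^w$ be the conditional law of $x'$ when $x=x_w+b^{-\ell}x'$. By \eqref{eq:gibbs}, the density of $\nu^w$ with respect to $\nu$ is proportional to the exponential of the potentials summed along $w$. H\"older continuity gives $\rho<1$ with
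\begin{equation}\label{eq:mix}
C^{-1}\nu\le\nu^w\le C\nu,\qquad \|\nu^{ww'}-\nu^{w'}\|_{TV}\le C\rho^{|w'|}.
\end{equation}
Digit laws are mixing and have no atoms. Thus $\nu$ is ergodic and, by Fubini's theorem, the zero set of a nonzero analytic function is null for $\nu$, or for $\nu\times\mathrm{Leb}$.

By exact dimensionality, the entropy of $\pi_V\nu$ at resolution $\delta$ is $(H(V)+o(1))\log(1/\delta)$. The elementary inequalities for entropy give, for $V\subset V'$,
\begin{equation}\label{eq:mono}
H(V')\le H(V),\qquad \kappa(V')\le\kappa(V),
\end{equation}
and in general $H(V_1\cap V_2)+H(V_1+V_2)\le H(V_1)+H(V_2)$. In particular,
\begin{equation}\label{eq:cap}
V_1,V_2\subset V,\quad H(V_1)=H(V_2)=H(V)\quad\Longrightarrow\quad H(V_1\cap V_2)=H(V).
\end{equation}

For $0<\tau\le1$ and a partition $\mathcal P$, put $S_\tau(\lambda,\mathcal P)=\sum_{Q\in\mathcal P}\lambda(Q)^{1+\tau}$. Write $S_\tau(\lambda,\delta)$ when $\mathcal P$ is a grid of side $\delta$. This quantity changes by a bounded factor, uniformly in $\tau$, if mass is moved by $O(\delta)$ or a boundedly invertible affine map is applied.

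Suppose that $\lambda=\sum_jp_j\lambda_j$, where the $\lambda_j$ are probability measures on sets of diameter $O(\delta)$, and that $\mathcal P$ refines the $\delta$-grid. Then
\begin{equation}\label{eq:jensen}
S_\tau(\lambda,\mathcal P)\le C\,S_\tau(\lambda,\delta)\max_jS_\tau(\lambda_j,\mathcal P).
\end{equation}
Indeed, for a $\delta$-cube $Q$, the weight $W_Q=\sum\{p_j:\lambda_j(Q)>0\}$ is at most the mass of a bounded dilate of $Q$. For $Q'\subset Q$, Jensen's inequality gives $\lambda(Q')^{1+\tau}\le W_Q^\tau\sum_jp_j\lambda_j(Q')^{1+\tau}$. Summing over $Q'$ and $Q$ proves \eqref{eq:jensen}.

The next lemma adapts the submultiplicativity arguments of \citet{ps} and \citet{ssol}.

\begin{lemma}[From one scale to all scales]\label{lem:mom}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Every $V$ has a neighborhood in its Grassmannian on which, for all small enough $\tau$, $S_\tau(\pi_{V'}\nu,\delta)\le C\delta^{\tau(H(V)-\varepsilon)}$ for all $\delta\le1$.
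\item[(b)] There are $\eta,\ell_0>0$ with the following property. Let $\ell\ge\ell_0$ and $a\le n+1$. If the $b^{-\ell}$-cubes of $\pi_V\nu$-mass greater than $b^{-a\ell}$ have total mass at most $\eta$, then $H(V)\ge a-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s_j(V)=S_\tau(\pi_V\nu,b^{-j})$. By \eqref{eq:mix} and \eqref{eq:jensen}, $s_{j+j'}\le C_1s_js_{j'}$. Also $s_\ell(V')\le C_2s_\ell(V)$ for $V'$ within $b^{-\ell}$ of $V$. Choose $K$ with $2C_1C_2\le b^{K\varepsilon}$, and set $\ell_0=K$, $\eta=b^{-K(n+1)}$ and $\tau=K/\ell$. The hypothesis of (b) gives $s_\ell(V)\le b^{-Ka}+\eta\le2b^{-Ka}$, so $C_1s_\ell(V')\le b^{-\tau(a-\varepsilon)\ell}$. Iteration yields $s_j(V')\le Cb^{-\tau(a-\varepsilon)j}$ for all $j$, and Markov's inequality gives (b).

By exact dimensionality, the hypothesis holds with $a=H(V)-\varepsilon$ for large $\ell$. This proves (a), with $2\varepsilon$ in place of $\varepsilon$, for one $\tau$. Smaller $\tau$ follow by Jensen's inequality.
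\end{proof}

In particular $H$ is lower semicontinuous, hence measurable. Part (a) and Markov's inequality also give, uniformly for $V'$ near $V$ and for each fixed $K$,
\begin{equation}\label{eq:tail}
\nu\Big\{x:\ \nu\{x':\operatorname{dist}(x'-x,V')\le K\delta\}>\delta^{H(V)-2\varepsilon}\Big\}\le C\delta^{c}.
\end{equation}

The following uncertainty principle is proved by counting large Fourier coefficients, a method of Erd\H os and Kahane used for Bernoulli convolutions by \citet{kaufman}.

\begin{lemma}[Uncertainty principle]\label{lem:fup}
Let $\mu$ be a digit law and $0<\beta\le1$. There is $c_0>0$ such that the following holds for $r=b^\ell$, $\ell\ge2$. Let $p_w\ge0$ with $\sum p_w\le1$, and let $|\eta_w|\le r^3$. Suppose that $\sum\{p_w:\eta_w\in B\}\le r^{-\beta}$ for every unit interval $B$. Then, for all complex $u_w$,
\[
\int\Big|\sum_wp_wu_we(s\eta_w)\Big|^2d\mu(s)\le Cr^{-c_0}\sum_wp_w|u_w|^2 .
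\]
\end{lemma}

\begin{proof}
Let $\mu_{(q)}$ be the law of the truncation to $q$ digits. We first show that for each $\delta>0$ there is $K$ such that $\{\xi\in[0,b^q):|\widehat{\mu_{(q)}}(\xi)|>\delta\}$ meets at most $Kq^K$ intervals $[j,j+1)$, for all $q$.

Let $d>0$ be a difference of two allowed digits. Call $t\in\{1,\dots,q\}$ \emph{active} if $d\xi b^{-t}$ is at distance at least $1/(4b)$ from the integers. If there are $NL$ active positions, choose $N$ of them at mutual distance at least $L$, and condition on all other digits. The chosen digits then have a law proportional to $\exp\sum_{t\le q}\phi(D_t,D_{t+1},\dots)$. Changing one of them changes the exponent by a bounded amount, which depends on the other chosen digits only up to $O(\rho^L)$. So their law is within $O(N\rho^L)$, in total variation, of a product law in which all allowed digits have probability at least $c$. Therefore
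\[
|\widehat{\mu_{(q)}}(\xi)|\le(1-c')^N+CN\rho^L\le\delta
\]
for suitable $N$ and $L$.

Now suppose that fewer than $NL$ positions are active, and let $j_t$ be an integer nearest to $d\xi b^{-t}$. There are at most $b+1$ values of $j_q$. Given $j_t$, there are at most $b+2$ values of $j_{t-1}$, and $j_{t-1}=bj_t$ if $t$ is inactive. Thus $j_0$ takes $O(q^{NL})$ values, which proves the claim.

Put $J=\lceil4\ell/q\rceil$ and $\vartheta=\beta/16$. By \eqref{eq:mix}, $\mu\le C_1^J\mu'$, where $\mu'$ has $J$ independent blocks of law $\mu_{(q)}$ followed by an independent tail of law $\mu$. The constant $C_1$ does not depend on $q$. We have
\[
|\widehat{\mu'}(\xi)|\le\prod_{j=0}^{J-1}|\widehat{\mu_{(q)}}(\xi b^{-jq})| .
\]
By periodicity, the $j$th factor exceeds $\delta$ only if the $j$th base-$b^q$ digit of $\lfloor\xi\rfloor \bmod b^{qJ}$ lies in a set of size $Kq^K$. Since $4r^3\le b^{qJ}$, it follows that $|\widehat{\mu'}|\le\delta^{\vartheta J}$ on $[-2r^3,2r^3]$, outside at most $2(2Kq^Kb^{\vartheta q})^J$ unit intervals.

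Replace $\mu$ by $C_1^J\mu'$, expand the square and use $2|u_wu_{w'}|\le|u_w|^2+|u_{w'}|^2$. The integral is at most $\sum p_w|u_w|^2$ times
\[
C_1^J\max_w\sum_{w'}p_{w'}|\widehat{\mu'}(\eta_w-\eta_{w'})|\le(C_1\delta^\vartheta)^J+2(2C_1Kq^Kb^{\vartheta q})^Jr^{-\beta}.
\]
Choose $\delta$ with $C_1\delta^\vartheta\le1/2$, and then $q$ with $2C_1Kq^K\le b^{\vartheta q}$. The bound becomes $2^{-J}+Cr^{-\beta/2}$.
\end{proof}

\subsection*{A Two-Scale Estimate}

The following construction is used twice. Let $P(y'):\R^n\to\R^p$, $p\ge1$, be linear surjections depending smoothly on one or several real variables $y'_i$ near a point $y$. Put $P=P(y)$ and $V=\ker P$. Assume that
\begin{equation}\label{eq:rankone}
\partial_iP(y)\,v=f_i(v)\,z_i\qquad(v\in V),
\end{equation}
where $z_i\in\R^p$ and the linear functional $f_i$ is nonzero whenever $z_i\ne0$. Put $V_i^-=\ker f_i\subset V$. Fix numbers $H\ge0$, $0<\beta\le1$, $\gamma=\beta/4$ and $0<\varepsilon\le\gamma$. Let $r=b^\ell$ be large.

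Group the words of length $\ell$ into \emph{tubes} $T$, according to the $r^{-1}$-cube containing $Px_w$. Put $m_T=\sum_{w\in T}\nu[w]$ and choose one point $x_T$ among the $x_w$, $w\in T$. Then $x_w-x_T=v_w+O(1/r)$ with bounded $v_w\in V$. For $x=x_w+x'/r$ and bounded $s$, Taylor expansion gives
\begin{equation}\label{eq:expand}
rP(y+s/r)(x-x_T)=q_w+\sum_is_if_i(v_w)z_i+Px'+O(1/r),
\end{equation}
where $q_w=rP(x_w-x_T)$ is bounded.

\emph{Retain} $w\in T$ if $m_T\ge r^{-H-\varepsilon}$ and, for every $i$ with $z_i\neq0$,
\begin{equation}\label{eq:retain}
\sum\big\{\nu[w']:w'\in T,\ |f_i(v_{w'})-f_i(v_w)|\le1/r\big\}\le r^{-H-\beta}.
\end{equation}
The words in this sum lie within $O(1/r)$ of $x_w+V_i^-$. So if $H(V_i^-)>H+\beta$, then by \eqref{eq:tail} the words violating \eqref{eq:retain} have mass $O(r^{-c})$.

Set $p_w=\nu[w]/m_T$ for retained words and $p_w=0$ otherwise. Given measures $\nu_w\le C\nu$ that do not depend on $s$, let
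\[
\lambda_{T,s}=\sum_{w\in T}p_w\ \delta_{q_w+\sum_is_if_i(v_w)z_i}*P\nu_w .
\]
These measures have bounded mass and bounded support.

\begin{lemma}[Cancellation inside a tube]\label{lem:tube}
Let the law of $s$ be at most $C$ times a translate of a product of laws from $\{\mu_1,\dots,\mu_n\}$. For every $\zeta\in\R^p$,
\[
\E|\widehat{\lambda_{T,s}}(\zeta)|^2\le\sum_{w\in T}p_w|\widehat{P\nu_w}(\zeta)|^2 .
\]
If $|\zeta|\le r^2$ and $|\zeta\cdot z_i|\ge r^{1-\gamma}$ for some $i$, the right side may be multiplied by $Cr^{-c_0}$. The exponent $c_0>0$ depends only on $\beta$ and the digit laws.
\end{lemma}

\begin{proof}
The first bound is the Cauchy--Schwarz inequality. For the second, put $\eta_w=-(\zeta\cdot z_i)f_i(v_w)$, so that $|\eta_w|\le r^3$. By \eqref{eq:retain}, the words with $f_i(v_w)$ in a given interval of length $1/r$ have total weight at most $r^{\varepsilon-\beta}$. Hence those with $\eta_w$ in a given unit interval have weight at most $2r^{\gamma+\varepsilon-\beta}\le r^{-\beta/3}$. Dominate the law of $s$ by the product measure and fix the coordinates other than $s_i$. Apply Lemma~\ref{lem:fup} in $s_i$, absorbing the translation and all other phases into $u_w$.
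\end{proof}

Below, $\chi$ is a smooth even probability density supported in the unit ball and positive at the origin, and $\chi_r(z)=r^p\chi(rz)$. The integral of $|\widehat{\chi_r}|^2$ over $|\zeta|>r^2$ is smaller than any power of $1/r$, so these frequencies can be ignored.

\subsection*{Proof of Lemma \ref{lem:turn}}

The inequality ``$\le$'' follows from \eqref{eq:mono}. Suppose that it is strict at $y$, and write $H=H(V(y))$ and $H^\pm=H(V^\pm(y))$. We show that the dimension is larger by a fixed amount at most nearby points.

Choose smooth surjections $P(y')$ with kernel $V(y')$. Differentiating $P(y')v(y')=0$ gives \eqref{eq:rankone}, with $\ker f=V^-(y)$ and $\R z=PV^+(y)$. Take $0<\beta<H^--H$, and put
\[
\sigma=H^++1-H>0,\qquad c_1=\min(c_0,\gamma\sigma),\qquad\varepsilon=c_1/8 .
\]
Let $y'$ have the law $\mu_i$ conditioned on the $\ell$-digit cell of $y$, and put $s=r(y'-y)$. By \eqref{eq:mix}, Lemma~\ref{lem:tube} applies to $s$.

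\emph{Step 1: the measures $\nu_w$.} Partition $\R^p$ into boxes of side $\delta=b^{-\lfloor(1-\gamma)\ell\rfloor}$ along $z$ and $1/r$ in the orthogonal directions. Decompose $\nu$ into cells of side $\delta$. By \eqref{eq:jensen} and \eqref{eq:mix},
\[
S_\tau(P\nu,\text{boxes})\le C\,S_\tau(\pi_V\nu,\delta)\,S_\tau\big(\pi_{V^+}\nu,1/(r\delta)\big).
\]
Let $\Gamma$ be the set of $x'$ for which the $r^{-1}$-cube and the box containing $Px'$ have $P\nu$-masses at most $r^{-H+\varepsilon}$ and $r^{-(1-\gamma)H-\gamma H^++\varepsilon}$, respectively. Lemma~\ref{lem:mom}(a) and Markov's inequality give $\nu(\Gamma)\to1$ as $\ell\to\infty$. Take $\nu_w=\nu^w|_\Gamma$.

\emph{Step 2: an $L^2$ gain.} Let $\upsilon$ be the uniform law on $\{az:|a|\le r^{\gamma-1}/10\}$. Bounding the densities by their suprema gives
\[
\|P\nu_w*\chi_r\|_2^2\le Cr^{p-H+\varepsilon},\qquad
\|P\nu_w*\chi_r*\upsilon\|_2^2\le Cr^{p-H-\gamma\sigma+\varepsilon}.
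\]
Where $|\zeta\cdot z|<r^{1-\gamma}$ we have $|\widehat\upsilon(\zeta)|\ge1/2$, so the second bound controls those frequencies. At the others, Lemma~\ref{lem:tube} improves the first bound by $r^{-c_0}$. Plancherel's theorem yields
\begin{equation}\label{eq:gain}
\E\|\lambda_{T,s}*\chi_r\|_2^2\le Cr^{p-H-c_1+\varepsilon}.
\end{equation}

\emph{Step 3: a gain in dimension.} Let $\nu^\circ$ be the restriction of $\nu$ to the points $x_w+x'/r$ with $w$ retained, $m_T\le r^{-H+\varepsilon}$ and $x'\in\Gamma$. Its mass tends to one. Indeed, the $m_T$ are the cube masses of an $O(1/r)$ displacement of $P\nu$, so exact dimensionality handles both bounds on $m_T$.

Under $P(y')$, each tube is mapped to within $O(1/r)$ of its defining cube, so the images have bounded overlap. By \eqref{eq:expand} and \eqref{eq:gain},
\[
\E\,S_1(\pi_{V(y')}\nu^\circ,r^{-2})\le C\sum_{m_T\le r^{-H+\varepsilon}}m_T^2\,r^{-p}\,\E\|\lambda_{T,s}*\chi_r\|_2^2\le Cr^{-2H-3c_1/4}.
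\]
With probability tending to one, therefore, $S_1\le r^{-2H-c_1/2}$. For such $y'$, the $r^{-2}$-cubes of projected $\nu^\circ$-mass above $r^{-2H-c_1/4}$ carry $\nu^\circ$-mass at most $r^{-c_1/4}$. The cubes on which the projection of $\nu$ exceeds twice that of $\nu^\circ$ carry $\nu$-mass $o(1)$. Lemma~\ref{lem:mom}(b), at scale $r^{-2}$ and with $a=H+c_1/9$, now gives
\[
H(V(y'))\ge H(V(y))+c_1/10 .
\]
This holds with conditional probability tending to one on the cells shrinking to $y$. By martingale convergence for the bounded measurable function $y\mapsto H(V(y))$, such points $y$ form a $\mu_i$-null set. \qed

\subsection*{Proof of Theorem \ref{thm:proj}}

Write $V=A(y)\R^k$ and $V_i^-=A(y)\ker a_i'(y_i)$. Let $\be_i$ be the coordinate vectors, and abbreviate $N_i=N_{\{i\}}$, $k_i=k_{\{i\}}$.

\begin{lemma}[Moving one coordinate]\label{lem:one}
For $\nu$-almost every $y$ with $\be_i\notin V$, one has $\ker A(y)\subset N_i$, and:
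\begin{enumerate}
\item[(a)] if $\kappa(V+\R\be_i)<\kappa(V)$, then $H(V_i^-)=H(V)$;
\item[(b)] if $H(V_i^-)=H(V)$, then $H(A(y)N_i)=H(V)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix all coordinates except $y_i$, and let $K$ be the common kernel of the other rows. Then $\be_i\notin V$ exactly when $a_i(y_i)$ vanishes on $K$. By analyticity this happens on a discrete set, which is null, or for all $y_i$. In the second case $\ker A=K\subset N_i$. After passing to the quotient by $K$ we may assume that $A$ is injective. If $k_i=0$, there is nothing more to prove.

Otherwise, the values of $a_i'$ span the annihilator of $N_i$. By the Wronskian criterion, $a_i',\dots,a_i^{(k_i)}$ form a basis of it outside a discrete set. Away from that set, define
\[
K_j=\bigcap_{1\le l\le j}\ker a_i^{(l)}(y_i),\qquad W_j=AK_j,\qquad0\le j\le k_i .
\]
Thus $W_0=V$, $W_1=V_i^-$ and $W_{k_i}=AN_i$.

For a section $v$ of $K_j$, we have $(Av)'=Av'+(a_i'\cdot v)\be_i$. So $W_0$ turns simply, with $W_0^-=W_1$ and $W_0^+=V+\R\be_i$. For $1\le j<k_i$, the last term vanishes, and differentiating the constraints gives $a_i^{(l)}\cdot v'=-a_i^{(l+1)}\cdot v$ for $1\le l\le j$. Hence $v'\in K_{j-1}$, and $v'\in K_j$ exactly when $v\in K_{j+1}$. So $W_j$ turns simply, with $W_j^-=W_{j+1}$ and $W_j^+=W_{j-1}$.

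The hypothesis of (a) says that $H(W_0)<H(W_0^+)+1$, so Lemma~\ref{lem:turn} gives (a). The same lemma shows that $H(W_j)=H(W_{j-1})$ implies $H(W_{j+1})=H(W_j)$, and (b) follows by induction. Fubini's theorem finishes the proof.
\end{proof}

Put $V_I=V+\operatorname{span}\{\be_j:j\notin I\}$. Then $E_I\subset V_I$, with codimension at most $k_I$. By \eqref{eq:mono},
\[
\kappa(V)\ge\kappa(V_I)\ge\kappa(E_I)-k_I ,
\]
so $\kappa(V)\ge\max(\Delta,0)$.

Conversely, choose a minimal $I$ with $\kappa(V_I)=\kappa(V)$. If $I$ is empty, then $\kappa(V)=0$. Otherwise $\kappa(V_I+\R\be_i)<\kappa(V_I)$, and in particular $\be_i\notin V_I$, for every $i\in I$. The space $V_I$ is the range of the matrix $\tilde A$ obtained by appending the columns $\be_j$, $j\notin I$, to $A$. For almost every $y$, Lemma~\ref{lem:one} applies to all these finitely many matrices. With $\tilde N_i=N_i\times\R^{I^c}$, it gives
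\[
\ker\tilde A\subset\tilde N_i,\qquad H(\tilde A\tilde N_i)=H(V_I)\qquad(i\in I).
\]
The inclusions imply that $\bigcap_{i\in I}\tilde A\tilde N_i=\tilde A(N_I\times\R^{I^c})=E_I$, and that this space has codimension exactly $k_I$ in $V_I$. By \eqref{eq:cap}, $H(E_I)=H(V_I)$. Therefore $\kappa(V)=\kappa(V_I)=\kappa(E_I)-k_I\le\Delta$. \qed

\subsection*{Proof of Theorem \ref{thm:main}, Parts (i) and (iv)}

Let $I$ attain the maximum in \eqref{eq:Delta}. On $\Theta_0$, the map $\theta\mapsto(h_i(\cdot,\theta)-h_i(0,\theta))_{i\in I}$ has a differential of constant rank $k_I$, with kernel $N_I$. Locally, $k_I$ of its point evaluations form a submersion whose fibers are connected and tangent to $N_I$. Along a fiber, $h(u,\theta)$ moves parallel to $E_I$. Taking nets in finitely many transversals, we obtain a set $\Theta_m$ of $O(b^{k_Im})$ points such that every $\theta\in\mathcal K$ has some $\theta'\in\Theta_m$ with
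\[
\operatorname{dist}\big(h(u,\theta)-h(u,\theta'),E_I\big)\le Cb^{-m}\qquad\text{for all }u\in[0,1]^n.
\]

Let $\mathcal T_m$ be the union of the $b^{-m}$-cubes with $\pi_{E_I}\nu$-mass at least $b^{-(H(E_I)+\varepsilon)m}$. There are at most $b^{(H(E_I)+\varepsilon)m}$ of them, and their total mass tends to one. Let $U^{(m)}$ be the truncated data. Reject if
\[
\operatorname{dist}\big(\pi_{E_I}(h(U^{(m)},\theta')-z),\mathcal T_m\big)\le C'b^{-m}
\]
for some $\theta'\in\Theta_m$ and some integer vector $z$ with $|z|\le C'$, where $C'$ is a large constant.

Under $P_\theta$, the law of the fractional part of $X$ is at most $C\nu$, uniformly on $\mathcal K$. So the power tends to one uniformly. Under $H_0$, each $h(U,\theta')$ has a bounded density on a bounded set, and causes rejection with probability $O(b^{-(\kappa(E_I)-\varepsilon)m})$. A union bound proves (i).

In (iv), $\pi_{E_I}$ is the projection onto the coordinates in $I$. Let $Z_j$ be the base-$b$ logarithm of the probability of the first $j$ digits of these coordinates, plus $j\sum_{i\in I}\alpha_i$. Birkhoff sums of a H\"older function under a Gibbs measure satisfy a central limit theorem, with zero variance only if the function is cohomologous to a constant \citep[Chapter~4]{pp}. For $\phi$, that exception means independent uniform digits. Hence $\nu(Z_j\ge2j^{1/4})\to1/2$. The event $\{\limsup Z_j/j^{1/4}\ge2\}$ is shift invariant and has positive probability, so it has probability one.

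At level $j$, use the preceding test with $\mathcal T_j=\{Z_j\ge j^{1/4}\}$. Since $\Delta=0$, its size is $O(b^{-j^{1/4}})$, which is summable. Reject if any level $j\in[j_0(m),m]$ rejects. If $j_0(m)\to\infty$ slowly enough, the size tends to zero and the power tends to one uniformly on $\mathcal K$. \qed

\subsection*{Proof of Theorem \ref{thm:main}, Part (ii)}

Call the product of a $b$-adic cube in $x$ and a $b$-adic cube in $\theta$ a \emph{block}. For a block of positive measure whose closure lies in the interior of the domain of $G$, let $M$ be the image under $G$ of the normalized restriction of $\nu\times\mathrm{Leb}$. The joint law of $(X,\theta)$ under the prior $\Pi$ is absolutely continuous with respect to $\nu\times\mathrm{Leb}$, and there are countably many blocks. So in (ii) and (iii) it suffices to prove the assertion for $M$, for some block around almost every point.

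At almost every $(y,\theta)$, the rank of $A$ is locally constant and, by Theorem~\ref{thm:proj}, its range $V$ has $\kappa(V)=\Delta$. Put $a=n-\Delta-\varepsilon/3$. On a small block, Lemma~\ref{lem:mom}(a) applies to the ranges of all the matrices $A$.

Suppose that $x'$ has law at most $C\nu$, and that $v$ is independent and uniform on $[0,1]^k$. Then $Av$ has a bounded density on the range $V'$ of $A$. So the law $\lambda$ of $x'-Av$ satisfies
\[
S_\tau(\lambda,\delta)\le C\delta^{\tau\dim V'}S_\tau(\pi_{V'}\nu,\delta)\le C\delta^{\tau a}.
\]
Divide the block into cells of side $b^{-j}$, with $j=\lceil m/2\rceil$. On each cell the error in \eqref{eq:lin} is $O(b^{-m})$. By \eqref{eq:jensen},
\[
S_\tau(M,b^{-m})\le C\,S_\tau(M,b^{-j})\,b^{-\tau a(m-j)} .
\]
After $O(\log m)$ iterations, $S_\tau(M,b^{-m})\le Cm^Cb^{-\tau am}$. Thus the $b^{-m}$-cubes of mass greater than $b^{-(a-\varepsilon/3)m}$ have total mass $o(1)$. Since $\varphi_m$ is constant on $b^{-m}$-cubes,
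\[
\int\varphi_m\,dM\le o(1)+b^{(\Delta+2\varepsilon/3)m}\,\E_0\varphi_m\to0 .
\]
This proves (ii). \qed

\subsection*{Proof of Theorem \ref{thm:main}, Part (iii)}

\emph{Step 1: choice of the block.} Since $\Delta<0$ and $\kappa\ge0$, every $k_i$ is at least one. At almost every $(y,\theta)$, all $a_i'$ are nonzero, the ranks of $A$ and of $A$ with any one row deleted are locally constant, and $\kappa(V)=0$. In particular, whether $\be_i\in V$ is locally constant. Put $p=n-\dim V=H(V)$. If $p=0$, then $G$ is a submersion in $\theta$ and $M$ is absolutely continuous. Assume that $p\ge1$.

We claim that, almost everywhere,
\begin{equation}\label{eq:slack}
H(V_i^-)>p\qquad\text{whenever }\be_i\notin V .
\end{equation}
Apply Theorem~\ref{thm:proj} to the restriction of $A$ to $N_i$. For this matrix, the subsample $I$ has $k_{I\cup\{i\}}-k_i$ shape parameters, and its space of shifts contains $E_{I\cup\{i\}}$. Hence
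\[
\kappa(AN_i)\le\max(\Delta+k_i,0)<k_i .
\]
By Lemma~\ref{lem:one}, $AN_i$ has codimension $k_i$ in $V$, so $H(AN_i)>p$. Lemma~\ref{lem:one}(b) now gives \eqref{eq:slack}.

Near such a point, choose smooth surjections $P(y,\theta)$ with kernel $V(y,\theta)$. Differentiating $PA=0$ in $y_i$ gives \eqref{eq:rankone} with $z_i=-P\be_i$ and, when $z_i\ne0$, $f_i(Av)=a_i'\cdot v$. Since the $z_i$ span $\R^p$,
\begin{equation}\label{eq:span}
\max_i|\zeta\cdot z_i|\ge c|\zeta| .
\end{equation}
Take $H=p$ and $0<\beta\le1$ with $H(V_i^-)>p+2\beta$ at the chosen point whenever $z_i\ne0$. Put $\varepsilon=\min(\gamma,c_0)/2$. Let $\Gamma$ be the set of points whose image lies in an $r^{-1}$-cube of $P\nu$-mass at most $r^{-p+\varepsilon}$.

By \eqref{eq:tail}, on a small enough block the complement of $\Gamma$ and the words violating \eqref{eq:retain} have mass $O(r^{-c})$, uniformly in $(y,\theta)$. There are $O(r^p)$ tubes, so those with $m_T<r^{-p-\varepsilon}$ have total mass $O(r^{-\varepsilon})$. Fix such a block. All constants in the two-scale construction are uniform on it.

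\emph{Step 2: a criterion for a density.} Following \citet{dr}, it suffices to show that
\begin{equation}\label{eq:goal}
\Big|\int\{F(u+\omega)-F(u)\}\,dM(u)\Big|\le C\delta^c
\end{equation}
whenever $|F|\le1$, $\operatorname{Lip}F\le1/\delta$ and $|\omega|\le\delta$. To see this, let $\psi_\delta$ be a smooth mollifier on $\R^n$ at scale $\delta$. Apply \eqref{eq:goal} to mollified bounded functions and average over $\omega$. This shows that $M*\psi_\delta$ and $M*\psi_{\delta/2}$ are both within $C\delta^c$ of $M*\psi_\delta*\psi_{\delta/2}$ in $L^1$. So $M*\psi_{2^{-j}}$ converges in $L^1$, and its limit is a density of $M$.

\emph{Step 3: linearization.} Choose $r=b^\ell$ with $\delta\asymp r^{-6+\gamma/2}$, and put $L=b^{\lfloor\ell/2\rfloor}$. Write
\[
x=x_0+r^{-4}\tilde x,\qquad\theta=\theta_0+r^{-4}v,
\]
where $x_0$ is the truncation to $4\ell$ digits and $\theta_0$ is the corner of a grid cube of side $r^{-4}L$. Given $(x_0,\theta_0)$, the vector $v$ is uniform on $[0,L]^k$ and independent of $\tilde x$. The error in \eqref{eq:lin} at $(x_0,\theta_0)$ is $O(r^{-7})$, and it changes $F$ by $O(1/r)$.

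Consider
\[
F_1(\tilde x)=\E_vF\big(G(x_0,\theta_0)+r^{-4}\Lambda(\tilde x-Av)\big).
\]
This function has Lipschitz constant $O(r^{2-\gamma/2})$. It changes by $O(1/L)$ under bounded translations in the range of $A$. Let $P_0=P(x_0,\theta_0)$, and let $F_2$ be the composition of $F_1$ with a bounded right inverse of $P_0$. Then $F_1(\tilde x)=F_2(P_0\tilde x)+O(1/L)$ on bounded sets.

For a measure $\lambda$ on $\R^p$, define
\[
\Omega_R(\lambda)=\sup\Big\{\Big|\int\{F(z+\omega)-F(z)\}\,d\lambda\Big|:\ |F|\le1,\ \operatorname{Lip}F\le CR,\ |\omega|\le C/R\Big\}.
\]
Let $\tilde\nu$ be the conditional law of $\tilde x$. We have shown that the left side of \eqref{eq:goal} is at most
\begin{equation}\label{eq:reduce}
O(r^{-1/2})+\E\,\Omega_{r^{2-\gamma/2}}(P_0\tilde\nu).
\end{equation}

\emph{Step 4: early digits randomize the direction.} Condition on $\theta_0$ and on the digits of $x$ in positions $1,\dots,\ell$ and $2\ell+1,\dots,4\ell$. Let $y$ be the truncation of $x$ to $\ell$ digits. Let $s\in[0,1]^n$ consist of the digits of $x$ in positions $\ell+1,\dots,2\ell$, followed by an independent draw from $\nu$. By \eqref{eq:mix}, the conditional law of $s$ is at most $C\nu$.

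We have $P_0=P(y+s/r,\theta_0)+O(r^{-2})$, and this replacement changes \eqref{eq:reduce} by $O(r^{-\gamma/2})$. Also by \eqref{eq:mix}, $\tilde\nu$ is within $O(r^{-c})$ in total variation of $\nu^{w_*}$, where $w_*$ is the word in positions $2\ell+1,\dots,4\ell$. This measure does not depend on $s$.

Apply the two-scale construction at $(y,\theta_0)$. The restriction of $\nu^{w_*}$ to the cell of a word $w$ of length $\ell$, once rescaled, is $\nu[w]$ times a measure bounded by $C\nu$. Let $\nu_w$ be the restriction of that measure to $\Gamma$. By Step~1, the mass lost through $\Gamma$ and through words that are not retained is $O(r^{-c})$.

Rescale each tube by $r$, as in \eqref{eq:expand}. The test functions now have Lipschitz constant $O(r^{1-\gamma/2})$. The error in \eqref{eq:expand} and convolution with $\chi_r$ therefore cost $O(r^{-\gamma/2})$. It remains to bound
\[
\sum_Tm_T\,\E_s\,\Omega_{r^{1-\gamma/2}}(\lambda_{T,s}*\chi_r).
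\]

\emph{Step 5: cancellation.} The supports are bounded, so the Cauchy--Schwarz inequality and Plancherel's theorem give
\[
\Omega_{r^{1-\gamma/2}}(\lambda_{T,s}*\chi_r)^2\le C\int\min\{1,|\zeta|^2r^{\gamma-2}\}\,|\widehat{\lambda_{T,s}}(\zeta)|^2\,|\widehat{\chi_r}(\zeta)|^2\,d\zeta .
\]
If $|\zeta|\le Cr^{1-\gamma}$, the first factor is $O(r^{-\gamma})$. If $Cr^{1-\gamma}<|\zeta|\le r^2$, then \eqref{eq:span} and Lemma~\ref{lem:tube} give a factor $O(r^{-c_0})$ after averaging in $s$. By the definition of $\Gamma$, $\|P\nu_w*\chi_r\|_2^2\le Cr^\varepsilon$. Hence
\[
\E_s\,\Omega_{r^{1-\gamma/2}}(\lambda_{T,s}*\chi_r)^2\le Cr^\varepsilon(r^{-\gamma}+r^{-c_0})\le Cr^{-\varepsilon}.
\]
Since $\sum_Tm_T=1$, this proves \eqref{eq:goal}. So $\int P_\theta\,d\Pi$ has an integrable density, and the assertion about tests follows. \qed

\subsection*{Proof of Corollary \ref{cor:iid}}

The Gram determinants of the functions $\partial_{\theta_j}h(\cdot,\theta)$, with and without the constant function, are analytic in $\theta$. So on an open set of full measure these $k$ functions are independent, and the constants belong to their span either nowhere or everywhere.

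In the first case $N_I=\{0\}$, $k_I=k$ and $\kappa(E_I)=|I|(1-\alpha)$. In the second case $N_I$ is a line, $k_I=k-1$, and $E_I$ consists of the vectors that are constant on $I$, so $\kappa(E_I)=\kappa_{|I|}$. By \eqref{eq:mono}, the maximum in \eqref{eq:Delta} is attained by the full sample in both cases. The last assertion follows from parts (i), (iii) and (iv) of Theorem~\ref{thm:main}. \qed

\begin{thebibliography}{99}

\bibitem[Algom et al.(2026)]{arw} A.~Algom, F.~Rodriguez Hertz and Z.~Wang. Absolutely continuous convolutions and projections of fractal measures. arXiv:2609.36035, 2026.

\bibitem[Arias-Castro et al.(2008)]{achz} E.~Arias-Castro, E.~J. Cand\`es, H.~Helgason and O.~Zeitouni. Searching for a trail of evidence in a maze. \emph{Annals of Statistics}, 36:1726--1757, 2008.

\bibitem[Banaji and Yu(2025)]{by} A.~Banaji and H.~Yu. Fourier transform of nonlinear images of self-similar measures: quantitative aspects. arXiv:2503.07508, 2025.

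\bibitem[Bowen(1975)]{bowen} R.~Bowen. \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Lecture Notes in Mathematics 470, Springer, 1975.

\bibitem[Davies(1977)]{davies} R.~B. Davies. Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika}, 64:247--254, 1977.

\bibitem[Debussche and Romito(2014)]{dr} A.~Debussche and M.~Romito. Existence of densities for the 3D Navier--Stokes equations driven by Gaussian noise. \emph{Probability Theory and Related Fields}, 158:575--596, 2014.

\bibitem[Dyatlov and Jin(2018)]{dj} S.~Dyatlov and L.~Jin. Dolgopyat's method and the fractal uncertainty principle. \emph{Analysis \& PDE}, 11:1457--1485, 2018.

\bibitem[Feng and Hu(2009)]{fh} D.-J. Feng and H.~Hu. Dimension theory of iterated function systems. \emph{Communications on Pure and Applied Mathematics}, 62:1435--1500, 2009.

\bibitem[Ferrari(2026)]{ferrari} D.~Ferrari. Single-observation uniformity testing under increasing precision via lacunary harmonics. arXiv:2604.27772, 2026.

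\bibitem[Hochman(2014)]{hochman} M.~Hochman. On self-similar sets with overlaps and inverse theorems for entropy. \emph{Annals of Mathematics}, 180:773--822, 2014.

\bibitem[Hochman and Shmerkin(2012)]{hs} M.~Hochman and P.~Shmerkin. Local entropy averages and projections of fractal measures. \emph{Annals of Mathematics}, 175:1001--1059, 2012.

\bibitem[Jin and Sahlsten(2026)]{js} X.~Jin and T.~Sahlsten. Absolute continuity of projections and dimension conservation for self-similar sets and measures. arXiv:2609.29301, 2026.

\bibitem[Kaufman(1984)]{kaufman} R.~Kaufman. On Bernoulli convolutions. \emph{Contemporary Mathematics}, 26:217--222, 1984.

\bibitem[Larsson et al.(2026)]{lrr} M.~Larsson, J.~Ruf and A.~Ramdas. A complete characterization of testable hypotheses. arXiv:2601.05217, 2026.

\bibitem[Parry and Pollicott(1990)]{pp} W.~Parry and M.~Pollicott. Zeta functions and the periodic orbit structure of hyperbolic dynamics. \emph{Ast\'erisque}, 187--188, 1990.

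\bibitem[Peres and Solomyak(2000)]{ps} Y.~Peres and B.~Solomyak. Existence of $L^q$ dimensions and entropy dimension for self-conformal measures. \emph{Indiana University Mathematics Journal}, 49:1603--1621, 2000.

\bibitem[Shmerkin(2014)]{shmerkin} P.~Shmerkin. On the exceptional set for absolute continuity of Bernoulli convolutions. \emph{Geometric and Functional Analysis}, 24:946--958, 2014.

\bibitem[Shmerkin and Solomyak(2016)]{ssol} P.~Shmerkin and B.~Solomyak. Absolute continuity of self-similar measures, their projections and convolutions. \emph{Transactions of the American Mathematical Society}, 368:5125--5151, 2016.

\bibitem[Shmerkin and Suomala(2017)]{ss} P.~Shmerkin and V.~Suomala. Patterns in random fractals. arXiv:1703.09553, 2017.

\bibitem[Wu(2025)]{wu} M.~Wu. Projection theorems with countably many exceptions and applications to the exact overlaps conjecture. arXiv:2503.21923, 2025.

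\end{thebibliography}

\end{document}
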